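# A projection method for monotone Hammerstein equations of dense type in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a real Banach space and let $F:X\to X^*$, $K:X^*\to X$ be continuous monotone mappings. We construct a projection method for the Hammerstein equation
$$u+KFu=0$$
which converges strongly to a solution whenever one exists, provided that $F$ or $K$ is of dense type in the sense of Gossez. The space need not be reflexive or separable, and the solution need not be unique. In $C(S)$, $c_0$ and $L^p$, $1\le p\le\infty$, this covers all solvable equations whose monotone operators are Lipschitz on bounded sets. The dense type hypothesis cannot be deleted in any nonreflexive space: there every method based on evaluations of $F$ and $K$, deterministic or randomized, fails to converge even weakly to the solution of some uniquely solvable equation with bounded continuous monotone operators. In one separable space this happens with $F$ Lipschitz and $K$ linear. No rate of convergence is claimed.

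**Keywords** Hammerstein equation · Monotone operator · Dense type · Nonreflexive Banach space · Projection method

**Mathematics Subject Classification (2020)** 47H30 · 47H05 · 47J25 · 46B10

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Let $F:X\to X^*$ and $K:X^*\to X$ be monotone and continuous in the norm topologies. We study the Hammerstein equation
$$u+KFu=0. \tag{1.1}$$
Give $E:=X\times X^*$ the norm $\|[u,v]\|=\|u\|+\|v\|$. Equation (1.1) is equivalent to the system
$$Fu-v=0,\qquad Kv+u=0, \tag{1.2}$$
whose solution set in $E$ we denote by $\Omega$. A mapping is called bounded if it is bounded on bounded sets.

Brezis and Browder [3] obtained unique solvability and convergent Galerkin approximations under an angle-boundedness assumption. Chidume and Zegeye [5] dispensed with that assumption in Hilbert space by iterating on (1.2). Zeng and Yao [18] extended their scheme to systems of variational inequalities. For operators defined on the whole space, their result reads as follows.

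**Theorem 1.1** [5, 18] Let $X$ be a Hilbert space, let $F,K$ be bounded, continuous and monotone, and let $\Omega\ne\emptyset$. Let $\alpha_n,\lambda_n,\theta_n\in(0,1]$ satisfy $\theta_n\to0$, $\lambda_n/\theta_n\to0$, $\sum\alpha_n\lambda_n\theta_n=\infty$ and $\theta_{n-1}/\theta_n-1=o(\alpha_n\lambda_n\theta_n)$. Fix $u_0,v_0,w_1,w_2\in X$. If $\sup\lambda_n$ and $\sup\lambda_n/\theta_n$ are small enough, then the iterates
$$\begin{cases}u_{n+1}=u_n-\alpha_n\lambda_n(Fu_n-v_n+\theta_n(u_n-w_1)),\\ v_{n+1}=v_n-\alpha_n\lambda_n(Kv_n+u_n+\theta_n(v_n-w_2))\end{cases}$$
converge strongly to a point of $\Omega$.

Later work has aimed at widening the class of spaces. Chidume and Idu [4] considered uniformly convex and uniformly smooth spaces, and Mendy, Sene and Djitte [14] considered reflexive, smooth, strictly convex ones. These results stop at reflexivity. However, an integral equation with a bounded kernel and a nonlinearity of unrestricted growth is naturally posed in the pair $L^1,L^\infty$. This leads to the question we answer here: in which Banach spaces can (1.1) be solved by iteration?

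Without further hypotheses, the answer is exactly the reflexive spaces (Theorem 2.3). Our main result is that the answer becomes *all* Banach spaces as soon as one of the two operators is of dense type (Theorem 2.1). Theorem 2.2 verifies this condition in the classical settings. The phenomenon depends on the Hammerstein structure: it fails for variational inequalities with constraints (Remark 2.2).

**Definition 1.1** Let $Z$ be a real Banach space. A maximal monotone operator $A\subset Z\times Z^*$ is of *dense type* if
$$\inf_{[a,a^*]\in A}\langle a-\zeta,\,a^*-f\rangle\le0\qquad\text{for all }\zeta\in Z^{**},\ f\in Z^*. \tag{1.3}$$

This is Simons's condition (NI) [16]. It is equivalent to Gossez's original definition [7] by [13, 16]. A continuous monotone map on all of $Z$ is maximal monotone. For $K$, the definition is applied with $Z=X^*$ and $X\subset X^{**}$.

**Definition 1.2** A *method* on $X$ is a sequence of rules of the following kind. At step $n$ it selects $a_n\in X$ and $b_n\in X^*$ as functions of the answers received so far, receives the answers $Fa_n$ and $Kb_n$, and outputs a point $u_n\in X$. No regularity is required of the rules.

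In a *randomized method* the rules also depend on a point $\omega$ of a probability space. We then require that strongly measurable answers lead to strongly measurable queries and outputs. Here strongly measurable means a pointwise limit of measurable simple functions of $\omega$.

Schemes with line searches or other finite inner loops are included, since an output may be repeated. We shall use the following known results.

**Theorem S** (i) [7] The subdifferential of a proper lower semicontinuous convex function is of dense type.

(ii) [12, 17] If $A,B\subset Z\times Z^*$ are maximal monotone of dense type and $D(A)=Z$, then $A+B$ is maximal monotone of dense type.

**Theorem J** [9] If $X$ is not reflexive, there are bounded sequences $\{x_i\}\subset X$ and $\{f_k\}\subset X^*$ such that $\langle x_i,f_k\rangle=1$ for $k\le i$ and $\langle x_i,f_k\rangle=0$ for $k>i$.

**Theorem G** (Grothendieck's inequality) There is an absolute constant $K_G$ such that, for every bilinear form $B$ on $\ell_\infty^m$ and all finite families $x_i,y_i\in\ell_\infty^m$,
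$$\Big|\sum_iB(x_i,y_i)\Big|\le K_G\|B\|\,\Big\|\Big(\sum_ix_i^2\Big)^{1/2}\Big\|_\infty\Big\|\Big(\sum_iy_i^2\Big)^{1/2}\Big\|_\infty .$$

**Lemma 1.1** Let $A:Z\to Z^*$ be continuous, monotone and of dense type, and let $Z_0\subset Z$ be a closed subspace. Then the map $Z_0\to Z_0^*$, $a\mapsto (Aa)|_{Z_0}$, is of dense type.

*Proof* The set $B=Z_0\times Z_0^\perp$ is the subdifferential of the indicator function of $Z_0$. By Theorem S, $A+B$ satisfies (1.3). For $\zeta\in Z_0^{**}=Z_0^{\perp\perp}$ and $a\in Z_0$, the element $a-\zeta$ annihilates $Z_0^\perp$. Since every functional on $Z_0$ extends to $Z$, the assertion follows. □

A *tree* is a subset of the set $\mathbb N^{<\mathbb N}$ of finite sequences of positive integers which is closed under taking initial segments. Trees form a compact metrizable subspace $\mathrm{Tr}$ of $2^{\mathbb N^{<\mathbb N}}$. A *branch* of a tree $\tau$ is a sequence $\beta\in\mathbb N^{\mathbb N}$ whose initial segments $\beta|d$ all lie in $\tau$. The next fact is due to Becker (see [11, Section 35]); we include the short proof.

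**Lemma 1.2** No Borel set $\mathcal B\subset\mathrm{Tr}$ contains every tree with exactly one branch and no tree without branches.

*Proof* Let $A\subset2^{\mathbb N}$ be Borel. There are a closed set $P\subset\mathbb N^{\mathbb N}$ and a continuous bijection $g:P\to A$ [11, Theorem 13.7]. The tree
$$\tau_x=\{\beta|d:\ \beta\in P,\ d\ge0,\ g(\beta)|d=x|d\}$$
depends continuously on $x\in2^{\mathbb N}$, and its set of branches is $g^{-1}(x)$. If $\mathcal B$ existed, then $A=\{x:\tau_x\in\mathcal B\}$. All Borel subsets of $2^{\mathbb N}$ would thus lie in one level of the Borel hierarchy, contrary to [11, Theorem 22.4]. □

Several ingredients below have earlier sources. The cuts in our method are Minty's inequalities. The functional it minimizes is modelled on Kadec's renorming, in the form given by Davis and Johnson [6]. The use of (1.3) to place a functional in the closed span of a range follows the argument of [1, Proposition 3.4]. The triangular matrix in Theorem 2.3 is a variant of Gossez's operator [8]; see also [1]. Kaufman [10] used nonreflexivity to produce non-Borel analytic sets, and Theorem 2.4 uses an interpolation space of the kind studied by Pisier and Xu [15].

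## 2 Main results

The method builds two lists, $x_1,x_2,\ldots\in X$ and $y_1,y_2,\ldots\in X^*$, which are initially empty. Put $E_0=\{0\}$ and
$$E_k=\operatorname{span}\{x_1,\dots,x_k\}\times\operatorname{span}\{y_1,\dots,y_k\}.$$
Fix a sequence $r^1,r^2,\ldots$ of finitely supported rational sequences in which every such sequence occurs infinitely often. At the start of step $n\ge1$ both lists have length $m=3(n-1)$. The step has three parts.

(a) Put $a_n=\sum_{k\le m}r^n_kx_k$ and $b_n=\sum_{k\le m}r^n_ky_k$, and evaluate $Fa_n$ and $Kb_n$. Let $C_n$ be the set of $[u,v]\in E$ such that
$$\langle a_i-u,Fa_i-v\rangle+\langle Kb_j+u,b_j-v\rangle\ge0,\qquad 1\le i,j\le n. \tag{2.1}$$
The terms $\langle u,v\rangle$ cancel, so these inequalities are affine. If $C_n=\emptyset$, stop.

(b) For $z=[u,v]$ put
$$\Phi_n(z)=\sum_{k=0}^{m}2^{-k}d(z,E_k)+\sum_{k=1}^m2^{-k}\frac{\langle u,y_k\rangle^2}{1+\|y_k\|^2}, \tag{2.2}$$
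where $d$ denotes distance. Project the origin approximately onto $C_n$ with respect to $\Phi_n$; that is, choose
$$z_n=[u_n,v_n]\in C_n\quad\text{with}\quad\Phi_n(z_n)\le\inf_{C_n}\Phi_n+1/n. \tag{2.3}$$

(c) Choose $p_n\in X$ and $q_n\in X^*$ of norm at most $1$ with $\langle p_n,b_n\rangle\ge\|b_n\|-1/n$ and $\langle a_n,q_n\rangle=\|a_n\|$. Append $u_n,Kb_n,p_n$ to the first list and $v_n,Fa_n,q_n$ to the second.

**Theorem 2.1** Let $X$ be any real Banach space. Let $F:X\to X^*$ and $K:X^*\to X$ be continuous monotone mappings, at least one of which is of dense type.

(i) If $\Omega\ne\emptyset$, the method does not stop and $\{z_n\}$ converges strongly to a point $[u^*,v^*]\in\Omega$. Thus $u^*+KFu^*=0$ and $v^*=Fu^*$.

(ii) If $\Omega=\emptyset$, then either the method stops or $\|z_n\|\to\infty$.

*Proof* By monotonicity, $\Omega\subset C_n$ for all $n$. Hence the method can stop only if $\Omega=\emptyset$, and we may assume that it does not stop. Let $U\subset X$ and $V\subset X^*$ be the closed linear spans of the two lists.

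Step 1. We claim that $F(U)\subset V$, that $K(V)\subset U$, and that the pairing embeds $U$ isometrically in $V^*$ and $V$ isometrically in $U^*$.

Every rational combination of the $x_k$ occurs infinitely often among the $a_n$, and similarly for the $y_k$ and the $b_n$. Thus $\{a_n\}$ is dense in $U$ and $\{b_n\}$ is dense in $V$. The inclusions follow from continuity, since $Fa_n\in V$ and $Kb_n\in U$. The embeddings are isometric by the choice of $p_n\in U$ and $q_n\in V$.

From now on we regard $U\times V$, which contains every $z_n$, as a closed subspace of $\widehat E:=V^*\times U^*$ with the sum norm. This is the dual of a separable space, so its bounded sequences have weak\* convergent subsequences.

Step 2. We claim that every weak\* limit $[\xi,\eta]\in\widehat E$ of a subsequence of $\{z_n\}$ belongs to $\Omega\cap(U\times V)$.

For $a\in U$ and $b\in V$ put
$$P(a)=\langle a,Fa\rangle-\xi(Fa)-\eta(a),\qquad Q(b)=\langle Kb,b\rangle-\eta(Kb)+\xi(b).$$
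Passing to the limit in (2.1) gives $P(a_i)+Q(b_j)\ge0$ for all $i,j$. By density and continuity,
$$P(a)+Q(b)\ge0\qquad(a\in U,\ b\in V). \tag{2.4}$$
In particular, $P$ and $Q$ are bounded below.

Suppose first that $F$ is of dense type. By Lemma 1.1, so is $F:U\to U^*$. Let $\zeta\in U^{**}$ be any extension of $\xi$ from the closed subspace $V\subset U^*$. Since $F(U)\subset V$, condition (1.3) yields
$$\inf P+\zeta(\eta)=\inf_{a\in U}\langle a-\zeta,Fa-\eta\rangle\le0 .$$
If $\eta$ were outside $V$, the Hahn–Banach theorem would let us prescribe $\zeta(\eta)$ arbitrarily, contradicting this inequality. Hence $\eta=v\in V$ and $\inf P\le-\xi(v)$. Now (2.4) gives $Q(b)\ge\xi(v)$, that is,
$$(Kb+\xi)(b-v)\ge0\qquad(b\in V).$$
Take $b=v+th$ with $h\in V$, divide by $t>0$ and let $t\to0$. We obtain $\xi=u$, where $u:=-Kv\in U$. Then $Q(v)=\langle u,v\rangle$, and (2.4) with $b=v$ becomes
$$\langle a-u,Fa-v\rangle\ge0\qquad(a\in U).$$
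The same limiting argument shows that $Fu-v$ vanishes on $U$. As $Fu-v\in V$, Step 1 gives $Fu=v$.

Suppose next that $K$ is of dense type. For every extension $\zeta\in V^{**}$ of $\eta$ from $U\subset V^*$, Lemma 1.1 and (1.3) with $f=-\xi$ give $\inf Q-\zeta(\xi)\le0$. Hence $\xi=u\in U$ and $\inf Q\le\eta(u)$. By (2.4), $(Fa-\eta)(a-u)\ge0$ on $U$, so $\eta=v:=Fu\in V$. Finally, (2.4) with $a=u$ reads $\langle Kb+u,b-v\rangle\ge0$ on $V$, whence $Kv+u=0$. This proves the claim.

Assertion (ii) follows at once. The argument also shows that
$$\Omega\cap(U\times V)=\bigcap_nC_n\cap(U\times V),$$
so this set is convex. For the rest of the proof let $\Omega\ne\emptyset$.

Step 3. We claim that $\{z_n\}$ converges weak\* in $\widehat E$ to a point $z^*\in\Omega\cap(U\times V)$, and that $\Phi_n(z_n)\to\Phi(z^*)$, where $\Phi:=\sup_n\Phi_n$.

The function $\Phi$ is finite on $E$, because $\Phi(z)\le2\|z\|+\|z\|^2$. From $\Omega\subset C_n$ and (2.3) we get
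$$\|z_n\|\le\Phi_n(z_n)\le\inf_\Omega\Phi+1/n. \tag{2.5}$$
Thus $\{z_n\}$ is bounded.

Each summand in (2.2) is nonnegative and weak\* lower semicontinuous on $\widehat E$. For $d(\cdot,E_k)$ this holds because the sum of a finite-dimensional subspace and a closed ball is weak\* closed. If a subsequence of $\{z_n\}$ converges weak\* to $z^*$, then $z^*\in\Omega\cap(U\times V)$ by Step 2. Along that subsequence, Fatou's lemma and (2.5) give
$$\inf_\Omega\Phi\le\Phi(z^*)\le\liminf\Phi_n(z_n)\le\limsup\Phi_n(z_n)\le\inf_\Omega\Phi .$$
So $z^*$ minimizes $\Phi$ on the convex set $\Omega\cap(U\times V)$.

By strict convexity of the square, two such minimizers have the same values $\langle u,y_k\rangle$ for all $k$. By Step 1 they have the same $u$, and hence the same $v=Fu$. The minimizer is therefore unique, and the claim follows.

Step 4. We claim that $\|z_n-z^*\|\to0$.

Fix $k$. Apply Fatou's lemma to all summands of $\Phi_n(z_n)$ other than $2^{-k}d(z_n,E_k)$. Since $\Phi_n(z_n)\to\Phi(z^*)$, we find
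$$\limsup_{n\to\infty}d(z_n,E_k)\le d(z^*,E_k).$$
The right side tends to $0$ as $k\to\infty$, because $z^*\in U\times V$. As $\{z_n\}$ is bounded and each $E_k$ is finite-dimensional, $\{z_n\}$ is totally bounded. By Step 3 its only norm cluster point is $z^*$. □

**Remark 2.1** Each step evaluates $F$ and $K$ once and approximately solves a convex program whose data are already known. No step size, growth bound or modulus of continuity is needed. On the other hand, the test points run through dense subsets of $U$ and $V$, and we make no claim of efficiency.

**Theorem 2.2** Let $F:X\to X^*$ and $K:X^*\to X$ be continuous and monotone. The conclusions of Theorem 2.1 hold in each of the following cases:

(i) $X$ is reflexive;

(ii) $F$ or $K$ is the gradient of a convex function;

(iii) $F$ or $K$ maps bounded sets into relatively weakly compact sets;

(iv) $X=C_0(S)$ with $S$ locally compact Hausdorff, and $F$ is Lipschitz on bounded sets;

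(v) $X=L^1(\mu)$, and $K$ is Lipschitz on bounded sets.

In particular, if $X$ is $C(S)$ with $S$ compact, $c_0$, or $L^p(\mu)$ with $1\le p\le\infty$, the method converges strongly for every solvable equation (1.1) whose monotone operators are Lipschitz on bounded sets.

*Proof* We verify (1.3) for the relevant operator $A:Z\to Z^*$. In case (i), take $a=\zeta$. Case (ii) is Theorem S(i). In the other cases suppose that (1.3) fails. After subtracting a constant from $A$, there are $\zeta\in Z^{**}$ and $\varepsilon>0$ with
$$\langle a-\zeta,Aa\rangle\ge\varepsilon\qquad(a\in Z). \tag{2.6}$$
Fix $\rho>\|\zeta\|$ and let $B_\rho$ be the closed ball of radius $\rho$ in $Z$.

Step 1. We claim that (2.6) is impossible in case (iii).

For each polytope $D\subset B_\rho$, the Hartman–Stampacchia theorem gives $a_D\in D$ with $\langle a-a_D,Aa_D\rangle\ge0$ for all $a\in D$. Order the polytopes by inclusion. Along a subnet, $Aa_D\to g$ weakly and $\langle a_D,Aa_D\rangle\to c$. Then $c\le\langle a,g\rangle$ on $B_\rho$, so $c\le-\rho\|g\|\le\langle\zeta,g\rangle$. But (2.6) gives $c-\langle\zeta,g\rangle\ge\varepsilon$.

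Both $L^\infty(\mu)$ and $L^1(\mu)^*$ are isometric to spaces of continuous functions on compact sets. It therefore remains to treat $Z=C_0(S)$ with $A$ Lipschitz on bounded sets. Monotonicity will not be used. Composing $A$ with the radial retraction onto $B_{2\rho}$, we may assume that $A$ has bounded range, is globally $\kappa$-Lipschitz, and satisfies (2.6) on $B_{2\rho}$.

Let $N\ge3$ and let $t_1,\dots,t_N$ be independent exponential random variables with mean $1/N$. For $x_1,\dots,x_N\in B_\rho$ put
$$s=\sum_lt_lx_l,\qquad s_i=s-t_ix_i,\qquad\gamma_{ik}=N\,\mathbb E\langle x_k,As-As_i\rangle .$$
Note that $|\gamma_{ik}|\le\kappa\rho^2$.

Step 2. We claim that every real $N\times N$ matrix $c$ satisfies
$$\Big|\sum_{i,k}c_{ik}\gamma_{ik}\Big|\le K_G\kappa\rho^2N\|c\|_{\ell_2\to\ell_2}. \tag{2.7}$$

By partitions of unity, a finite subset of $C_0(S)$ can be approximated from a subspace $Z_1$ isometric to some $\ell_\infty^m$. So we may assume that all $x_l$ lie in $Z_1$, and regard $A$ as a map $Z_1\to Z_1^*$. By mollification we may also assume that this map is smooth.

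A smooth Lipschitz function $\varphi$ satisfies $\mathbb E\varphi'(t_i)=N\,\mathbb E(\varphi(t_i)-\varphi(0))$. Hence $\gamma_{ik}=B(x_i,x_k)$, where $B(x,y)=\mathbb E\langle y,A'(s)x\rangle$ has norm at most $\kappa$. Theorem G with $y_i=\sum_kc_{ik}x_k$ gives (2.7).

By Goldstine's theorem, some ultrafilter on $B_\rho$ converges weak\* to $\zeta$. For bounded functions of $x_1,\dots,x_N$, let $\mathcal L=\lim_{x_1}\cdots\lim_{x_N}$ be the iterated limit along this ultrafilter, with $x_N$ innermost. Define
$$g_k=\mathcal L\,\mathbb E\langle x_k,As_N\rangle,\qquad1\le k\le N-1 .$$
These numbers are bounded independently of $k$ and $N$.

Step 3. We claim that $\sum_{k=2}^{N-1}|g_k-g_{k-1}|\to0$ as $N\to\infty$.

The vector $s_i$ does not involve $x_i$. Deleting that variable and relabelling, we see that $\mathcal L\,\mathbb E\langle x_k,As_i\rangle$ equals $g_{k-1}$ for $i<k$ and $g_k$ for $i>k$. Thus, for $2\le k\le N-1$, the number $\mathcal L\gamma_{ik}$ has a single value $\gamma_k^-$ for $i<k$ and a single value $\gamma_k^+$ for $i>k$, and
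$$\gamma_k^--\gamma_k^+=N(g_k-g_{k-1}).$$

For these $k$ and $i\ne k$ put $c_{ik}=\operatorname{sign}(g_k-g_{k-1})/(k-i)$, and let all other entries be $0$. Hilbert's inequality gives $\|c\|\le\pi$. With $H_k=\sum_{j\le k}1/j$ we have
$$\sum_{i\ne k}\frac{\mathcal L\gamma_{ik}}{k-i}=\gamma_k^-H_{k-1}-\gamma_k^+H_{N-k},\qquad\sum_{k=0}^{N-1}(H_N-H_k)=N .$$
Applying $\mathcal L$ to (2.7) therefore yields
$$NH_N\sum_{k=2}^{N-1}|g_k-g_{k-1}|\le(\pi K_G+2)\kappa\rho^2N,$$
which proves the claim.

Step 4. We claim that (2.6) contradicts Step 3.

The variable $t_k-1/N$ has mean zero and is independent of $s_N-t_kx_k$ for $k<N$. By the Lipschitz condition, $\mathbb E[(t_k-1/N)\langle x_k,As_N\rangle]=O(N^{-2})$. Hence
$$\mathcal L\,\mathbb E\langle s_N,As_N\rangle=\frac1N\sum_{k<N}g_k+O(1/N).$$
Moreover, $\mathbb E As_N$ is within $O(1/N)$ in norm of $\mathbb EA(s_N-t_{N-1}x_{N-1})$, which depends only on $x_1,\dots,x_{N-2}$. Taking the limit in $x_{N-1}$ gives
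$$\mathcal L\,\mathbb E\langle\zeta,As_N\rangle=g_{N-1}+O(1/N).$$
By Step 3, $\mathcal L\,\mathbb E\langle s_N-\zeta,As_N\rangle\to0$.

On the other hand, $\sum_lt_l\to1$ in mean square, and $s_N\in B_{2\rho}$ whenever $\sum_lt_l\le2$. Since $A$ has bounded range, (2.6) gives $\mathbb E\langle s_N-\zeta,As_N\rangle\ge\varepsilon-o(1)$ uniformly in the $x_l$. This is a contradiction. □

**Example 2.1** On a finite measure space consider the system of integral equations
$$v(x)+\int k(x,y)\,g(y,v(y))\,d\mu(y)=f(x),\qquad v,f\in L^\infty(\mu;\mathbb R^d).$$
Let $k$ be a bounded measurable matrix kernel with nonnegative quadratic form. Let $g$ be a Carathéodory function, monotone in its second variable, with $\sup_{|s|\le r}|g(\cdot,s)|\in L^1$ for every $r$. This is (1.2) with
$$X=L^1(\mu;\mathbb R^d),\qquad Fu=f+\int k(\cdot,y)u(y)\,d\mu(y),\qquad Kv=g(\cdot,v(\cdot)).$$
The map $K$ is continuous by dominated convergence, and it sends balls into uniformly integrable sets. By Theorem 2.2(iii), $v_n$ converges in $L^\infty$ to a solution whenever one exists. The kernel need not be symmetric, and $g$ need not be a gradient or obey any growth rate.

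We now show that the dense type hypothesis cannot be deleted. Let $\Delta=\{m\in\ell_1:m\ge0,\ \sum_im_i=1\}$.

**Proposition 2.1** Let $F_0:X\to X^*$ and $K:X^*\to X$ be continuous and monotone, and let $e_1^*,e_2^*,\ldots\in X^*$. Suppose that $u\mapsto(e_i^*(u))_i$ is a bijection from
$$\Sigma:=\{u:\ u+KF_0u=0,\ e_i^*(u)\ge0\text{ for all }i\}$$
onto $\Delta$. Then for every randomized method there is a Lipschitz monotone map $G:X\to X^*$ with the following property. For $F=F_0+G$, equation (1.1) has exactly one solution, and almost surely the outputs of the method do not converge weakly to it.

*Proof* Reindex the functionals as $e_\sigma^*$, $\sigma\in\mathbb N^{<\mathbb N}$, and write $\sigma k$ for the sequence $\sigma$ followed by $k$. Consider the four families of affine functions
$$-e_\sigma^*,\qquad e_\emptyset^*-\tfrac12,\qquad\sum_{k\le r}e_{\sigma k}^*-\tfrac12e_\sigma^*\quad(r\ge1),\qquad e_\sigma^* .$$
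After multiplying them by positive constants, enumerate them as $l_j=\langle\cdot,h_j\rangle+c_j$ with $\sum_j(\|h_j\|+|c_j|)\le1$. For $\tau\in\mathrm{Tr}$, let $I(\tau)$ consist of the indices of the first three families and of those members of the fourth for which $\sigma\notin\tau$.

Step 1. We construct monotone maps which penalize the constraints $l_j\le0$.

For $y\in\ell_1$ let $t=t(y)\ge0$ be the unique root of $t=\sum_j(y_j-t)_+$, and put $w_j(y)=(y_j-t)_+$. Since $\sum_jw_j=t$, any two points $y,y'$ satisfy
$$\sum_j(w_j-w_j')(y_j-y_j')\ge\|w-w'\|_2^2+(t-t')^2 . \tag{2.8}$$
In particular $\|w-w'\|_2\le\|y-y'\|_2$.

For $I\subset\mathbb N$, let $y^I(u)$ have entries $l_j(u)$ for $j\in I$ and $0$ otherwise. Put
$$G_Iu=\sum_jw_j(y^I(u))\,h_j,\qquad F_\tau=F_0+G_{I(\tau)} .$$
By (2.8), $G_I$ is monotone and Lipschitz, and $(\tau,u)\mapsto F_\tau u$ is continuous.

Each $w(y)$ has finite support: if $t=0$ it vanishes, and if $t>0$ only finitely many $y_j$ exceed $t$. Consequently, for every $\tau$ and $u$ there is a finite set $J$ with
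$$F_\tau u=(F_0+G_J)u. \tag{2.9}$$

Step 2. We claim that if $\tau$ has exactly one branch $\beta$, then $u+KF_\tau u=0$ has exactly one solution $u_\tau$, and $e_\sigma^*(u_\tau)>0$ precisely when $\sigma$ is an initial segment of $\beta$.

Suppose that $u+KF_0u=0$ and $l_j(u)\le0$ for all $j\in I(\tau)$. Then $m=(e_\sigma^*(u))_\sigma$ lies in $\Delta$, is supported in $\tau$, and satisfies
$$m_\emptyset\le\tfrac12,\qquad\sum_km_{\sigma k}\le\tfrac12m_\sigma .$$
The total mass is $1$, so all these inequalities are equalities. Every node of positive mass thus has an immediate successor of positive mass, and so lies on a branch of $\tau$. Hence $m_{\beta|d}=2^{-d-1}$ and all other coordinates vanish.

Conversely, the point $u_\tau\in\Sigma$ with these coordinates satisfies all the constraints. So $G_{I(\tau)}u_\tau=0$, and $u_\tau$ solves the perturbed equation.

Let $u$ be any solution of the perturbed equation, and put $v=F_\tau u$, $v_\tau=F_\tau u_\tau$. By monotonicity and (2.8),
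$$0\ge-\langle Kv-Kv_\tau,v-v_\tau\rangle=\langle u-u_\tau,v-v_\tau\rangle\ge t\big(y^{I(\tau)}(u)\big)^2 .$$
Thus $u$ satisfies all the constraints and $F_\tau u=F_0u$. It follows that $u=u_\tau$.

Step 3. Let $u_n(\tau,\omega)$ be the outputs of the method for the pair $F_\tau,K$. We claim that each $e_\sigma^*(u_n(\tau,\omega))$ is jointly measurable.

Given a word $\mathbf J=(J_1,\dots,J_n)$ of finite subsets of $\mathbb N$, run the method with the answers $(F_0+G_{J_i})a_i$ and $Kb_i$ at step $i$. This produces strongly measurable functions $a_i^{\mathbf J}(\omega)$ and $u_n^{\mathbf J}(\omega)$ which do not depend on $\tau$. By the joint continuity in Step 1, the set
$$\{(\tau,\omega):\ F_\tau a_i^{\mathbf J}(\omega)=(F_0+G_{J_i})a_i^{\mathbf J}(\omega)\text{ for all }i\le n\}$$
is measurable. On this set $u_n(\tau,\omega)=u_n^{\mathbf J}(\omega)$. By (2.9), these countably many sets cover all pairs $(\tau,\omega)$, which proves the claim.

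Step 4. We claim that the method fails almost surely for some tree with exactly one branch.

Let $W$ consist of the pairs $(\tau,\omega)$ for which
$$\{\sigma:\ \liminf_ne_\sigma^*(u_n(\tau,\omega))>0\}$$
is a nonempty subset of $\tau$ containing an immediate successor of each of its members. By Step 3, $W$ is measurable. By Fubini's theorem,
$$\mathcal B=\{\tau:\ \mathbb P\{\omega:(\tau,\omega)\in W\}>0\}$$
is Borel. Every tree in $\mathcal B$ has a branch. By Lemma 1.2, some tree $\tau$ with exactly one branch lies outside $\mathcal B$.

For this $\tau$, weak convergence of $u_n(\tau,\omega)$ to $u_\tau$ implies $(\tau,\omega)\in W$, by Step 2. Such convergence therefore has probability zero, and $G=G_{I(\tau)}$ has the required property. □

**Theorem 2.3** For a real Banach space $X$ the following are equivalent:

(i) $X$ is reflexive;

(ii) some deterministic method converges strongly to a solution of every solvable equation (1.1) with continuous monotone $F$ and $K$;

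(iii) some randomized method converges weakly, with positive probability, to the solution of every uniquely solvable equation (1.1) with bounded continuous monotone $F$ and $K$.

*Proof* Theorem 2.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Let $X$ be nonreflexive. To disprove (iii), it suffices to find bounded maps $F_0,K$ satisfying the hypotheses of Proposition 2.1.

Define $\Lambda:\ell_1\to\ell_\infty$ by $(\Lambda m)_k=\sum_{i<k}m_i+\frac12m_k$. All entries of the matrix $\Lambda+\Lambda^{\mathsf T}$ equal $1$. For $a\in\ell_\infty$ define $Ma=m$ recursively by
$$s_0=0,\qquad m_k=2(a_k-s_{k-1})_+,\qquad s_k=s_{k-1}+m_k .$$
If $m_k>0$, then $s_k=2a_k-s_{k-1}\le2\|a\|_\infty$. Hence $\|Ma\|_1\le2\|a\|_\infty$. The recursion also gives
$$\Lambda Ma\ge a,\quad\text{with equality in every coordinate where }Ma\text{ is positive}, \tag{2.10}$$
and
$$M\Lambda m=m\qquad(m\in\ell_1,\ m\ge0). \tag{2.11}$$

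Step 1. We claim that $M:\ell_\infty\to\ell_1$ is monotone and continuous.

Let $m=Ma$ and $m'=Ma'$. By (2.10),
$$\langle m-m',a-a'\rangle\ge\langle m-m',\Lambda(m-m')\rangle=\tfrac12\Big(\sum_k(m_k-m_k')\Big)^2\ge0 .$$

For continuity, fix $a$ and $\varepsilon>0$, and put $s=\lim s_k$. By (2.10), $a_k\le s$ for all $k$. Choose $N$ with $s_N>s-\varepsilon$. If $a'$ is close enough to $a$, then $\|a'-a\|_\infty<\varepsilon$ and $\sum_{k\le N}|m_k'-m_k|<\varepsilon$, so $s_N'>s-2\varepsilon$. For every $k>N$ with $m_k'>0$ we then have
$$s_k'=2a_k'-s_{k-1}'\le2(s+\varepsilon)-(s-2\varepsilon)=s+4\varepsilon .$$
Therefore $\sum_{k>N}m_k'\le6\varepsilon$, and $\|m'-m\|_1\le8\varepsilon$. This proves the claim.

Take $\{x_i\}$ and $\{f_k\}$ from Theorem J, and put
$$g_k=f_1-\tfrac12(f_k+f_{k+1}),\qquad e_k^*=f_k-f_{k+1}.$$
Then $\langle x_i,g_k\rangle=\Lambda_{ki}$ and $e_k^*(x_i)=\delta_{ik}$. Define
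$$F_0u=\sum_k\big(M(\langle u,g_j\rangle)_j\big)_k\,g_k,\qquad Kv=-\sum_i\big(M(1-\langle x_j,v\rangle)_j\big)_i\,x_i .$$
By Step 1 and the bound on $M$, both maps are bounded, continuous and monotone.

Step 2. We claim that the solutions of $u+KF_0u=0$ are exactly the points $\sum_im_ix_i$ with $m\in\Delta$.

Every solution lies in the range of $-K$, and so has the form $u=\sum_im_ix_i$ with $0\le m\in\ell_1$. For any such $u$, (2.11) gives $F_0u=\sum_km_kg_k$. Hence
$$\langle x_i,F_0u\rangle=(\Lambda^{\mathsf T}m)_i=\|m\|_1-(\Lambda m)_i .$$
Writing $\mathbf 1=(1,1,\ldots)$, the equation is therefore equivalent to
$$m=M\big((1-\|m\|_1)\mathbf 1+\Lambda m\big).$$
By (2.11), this holds if $\|m\|_1=1$. Conversely, if it holds, the inequality in (2.10) gives $\|m\|_1\ge1$. Some $m_k$ is then positive, and equality in that coordinate gives $\|m\|_1=1$.

The hypotheses of Proposition 2.1 are thus satisfied. □

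In $C[0,1]$, $c_0$, $L^1[0,1]$ and $L^\infty[0,1]$, Theorem 2.3 shows that the Lipschitz condition in Theorem 2.2 cannot be weakened to boundedness and continuity. The last theorem shows that the restriction on the space in Theorem 2.2(iv) and (v) cannot be deleted either.

**Theorem 2.4** There are a separable Banach space $X$ and a bounded linear monotone operator $K:X^*\to X$ with the following property. For every randomized method there is a Lipschitz monotone $F:X\to X^*$ such that (1.1) has exactly one solution, and almost surely the outputs do not converge weakly to it.

*Proof* Let $cs$ be the space of convergent series, normed by the supremum of the absolute values of the partial sums. Its dual is the space $bv$ of sequences of bounded variation. Let $Z=(\ell_1,cs)_{1/2,2}$ be the real interpolation space.

We use the symmetry, density and duality theorems for real interpolation [2, Theorems 3.4.1, 3.4.2 and 3.7.1]. They give, with equivalent norms,
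$$Z^*=(\ell_\infty,bv)_{1/2,2}=(bv,\ell_\infty)_{1/2,2}=(bv,c)_{1/2,2},$$
where $c$ is the space of convergent sequences. They also show that $\ell_1$ is dense in $Z$ and $bv$ is dense in $Z^*$. Moreover $Z\subset(\ell_1,\ell_\infty)_{1/2,2}=\ell_2\subset Z^*$, with continuous inclusions.

Put $(Rm)_k=\sum_{i>k}m_i$ and $(Dw)_k=w_k-w_{k-1}$, where $w_0=0$. The operator $R$ is bounded from $\ell_1$ to $bv$ and from $cs$ to $c$. The operator $D$ is bounded from $bv$ to $\ell_1$ and from $c$ to $cs$. By interpolation, $R:Z\to Z^*$ and $D:Z^*\to Z$ are bounded. For $m\in\ell_1$ and $w\in bv$,
$$2\langle m,Rm\rangle=\Big(\sum_im_i\Big)^2-\|m\|_2^2,\qquad2\langle Dw,w\rangle=(\lim_kw_k)^2+\|Dw\|_2^2 .$$
By density, $\langle m,Rm\rangle\ge-\frac12\|m\|_2^2$ on $Z$ and $\langle Dw,w\rangle\ge\frac12\|Dw\|_2^2$ on $Z^*$.

Let $X=Z\times\ell_2$ and define
$$F_0[m,h]=\big[Rm-\mathbf 1+\tfrac12(m-h),\ \tfrac12m\big],\qquad K[w,g]=[Dw,\ 2Dw+2g].$$
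The linear part of $F_0$ has quadratic form $\langle m,Rm\rangle+\frac12\|m\|_2^2\ge0$. The quadratic form of $K$ is at least $\frac12\|Dw+2g\|_2^2$. So both maps are monotone.

The equation $[m,h]+KF_0[m,h]=0$ reduces to $h=m$ and $D(Rm-\mathbf 1)=-m$, that is, to $h=m$ and $\sum_im_i=1$. Proposition 2.1 now applies with $e_i^*[m,h]=m_i$. □

**Remark 2.2** Theorem 2.1 does not extend to the constrained systems of [18] in any nonreflexive space. Take $K=0$ on $D(K)=\{0\}$. Let $D(F)$ be the closed bounded convex set $\Sigma$ obtained in the proof of Theorem 2.3, and let $F=G_{I(\tau)}$. This map is Lipschitz and compact on $X$, hence of dense type. The system becomes the variational inequality
$$u\in\Sigma,\qquad\langle x-u,G_{I(\tau)}u\rangle\ge0\quad(x\in\Sigma).$$
If $\tau$ has exactly one branch, (2.8) shows that $u_\tau$ is its only solution. Steps 3 and 4 of the proof of Proposition 2.1 then exclude every method.
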